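\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\begin{document}
\title{A Cheeger Inequality for Modularity and the Near-Optimality of Adjacency Graph Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Cheeger Inequality for Modularity}
\institute{}
\maketitle

\begin{abstract}
The leading eigenvector of the normalized modularity matrix, which is the second eigenvector of the normalized adjacency matrix, is a standard tool for splitting a graph in two. The known guarantees in terms of its eigenvalue $\lambda$ are void unless $\lambda$ is large. We prove that for every $\lambda>0$ the eigenvector can be rounded to a bipartition of normalized modularity $\Omega(\lambda^2)-O(d_{\max}/m)$. Both terms have the right order, and thresholding the eigenvector does not suffice. We then show that this method is optimal up to a logarithm. Under the Small-Set Expansion Hypothesis, no polynomial-time algorithm can guarantee more than $O(c^2\log(1/c))$ when the optimum is at least $c$. If the value $c$ is attained by a small community, a semidefinite algorithm matches this bound, so the threshold in that case is $\Theta(c^2\log(1/c))$.
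\end{abstract}

\section{Introduction}\label{sec:intro}
A community in a graph is a set of vertices that spans more edges than its degrees would predict. Newman and Girvan \cite{NG} measure this excess by the modularity, and Newman \cite{Newman} looks for a good bipartition in the leading eigenvector of the modularity matrix. Bolla \cite{Bolla} and Yu and Ding \cite{YD} divide the modularity of each cluster by its volume. For two clusters the resulting \emph{normalized modularity} $q$ is one minus the normalized cut of Shi and Malik \cite{SM}. A random split has $q\approx0$, and a perfect split has $q=1$.

Jiang and Meyer \cite{JM} give a complete proof that normalized modularity clustering and normalized adjacency clustering use the same eigenvector when the largest eigenvalue $\lambda$ of the normalized modularity matrix is positive. This raises two questions. Does the common eigenvector always lead to a community? Could another efficient method find a much better one?

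Both questions are understood when $\lambda$ and the optimum $q^*$ are close to one. Fasino and Tudisco \cite{FT} deduce from Cheeger's inequality that
$$1-2\sqrt{1-\lambda^2}\le q^*\le\lambda,$$
and Lawler and Sokal \cite{LS} and Montenegro \cite{Mont} give bounds of the same kind for Markov chains. Raghavendra, Steurer and Tulsiani \cite{RST} show that the square root is unavoidable under the Small-Set Expansion Hypothesis (SSEH). However, the displayed lower bound is negative for all $\lambda<\sqrt3/2$, and the other bounds in \cite{FT} depend on the entries of the eigenvector. Results from other directions do not cover weak communities either. The converse of the expander mixing lemma by Bilu and Linial \cite{BL} is two-sided, so the irregularity it finds need not be a community. The constant-factor algorithm of \L{}\k{a}cki, Mirrokni and Sohler \cite{LMS} needs a free number of clusters and a large optimum. For unnormalized modularity, Garc\'ia-Soriano and Miyauchi \cite{GM} obtain additive error $0.379$, which says nothing about small optima.

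This paper answers both questions for weak communities. The first contribution is a Cheeger inequality that remains effective as $\lambda\to0$:
$$\frac{\lambda^2}{40000}-\frac{d_{\max}}{2m-d_{\max}}\le q^*\le\lambda .$$
Nothing is assumed about the density, the negative eigenvalues or the shape of the eigenvector, and the partition is computed from that one eigenvector. In particular, when $q^*\ge c$ and no vertex carries a noticeable share of the edges, adjacency clustering with our rounding achieves $\Omega(c^2)$. The second contribution is that, under SSEH, no efficient algorithm can guarantee more than $O(c^2\log(1/c))$. The third is an algorithm that achieves $\Omega(c^2\log(1/c))$ when the community is small, as it is in the hard instances.

The situation is quite different for the gain of a maximum cut over a random cut. There Trevisan's spectral method \cite{Trev} guarantees $e^{-O(1/c)}$, while the threshold under the Unique Games Conjecture is $\Theta(c/\log(1/c))$, by Charikar and Wirth \cite{CW} and Khot and O'Donnell \cite{KO}.

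Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:cheeger} proves the Cheeger inequality, Section~\ref{sec:hard} proves the hardness result, and Section~\ref{sec:small} gives the matching algorithm. Section~\ref{sec:ex} contains extremal examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
Let $G$ be a graph on a set $V$ of $n\ge2$ vertices, with a symmetric nonnegative adjacency matrix $\mathbf A$. Weights and loops are allowed unless the graph is called simple. The degrees $d_i$ are positive, and $2m=\sum_id_i$. With $\mathbf d=(d_i)$ and $\mathbf D=\operatorname{diag}(\mathbf d)$, put
$$\mathbf M=\mathbf A-\frac{\mathbf d\mathbf d^T}{2m},\qquad
\mathbf A_{sym}=\mathbf D^{-\frac12}\mathbf A\mathbf D^{-\frac12},\qquad
\mathbf M_{sym}=\mathbf D^{-\frac12}\mathbf M\mathbf D^{-\frac12}.$$
Let $\lambda$ be the largest eigenvalue of $\mathbf M_{sym}$. The two normalized matrices agree on the orthogonal complement of $(\sqrt{d_i})$. So if $\lambda>0$, it is the second largest eigenvalue of $\mathbf A_{sym}$, with the same eigenvector \cite{JM}.

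Write $\mu_i=d_i/2m$ and $w_{ij}=\mathbf A_{ij}/2m$. For $f,g\in\mathbb R^V$ let $\mu(f)=\sum_i\mu_if_i$, $\|f\|^2=\mu(f^2)$, $\Var f=\|f\|^2-\mu(f)^2$, and
$$W(f,g)=\sum_{i,j}w_{ij}f_ig_j,\qquad Q(f,g)=W(f,g)-\mu(f)\mu(g)=\frac{f^T\mathbf Mg}{2m}.$$
We abbreviate $Q(f)=Q(f,f)$, and a set used as an argument stands for its indicator vector. The form $Q$ is unchanged when constants are added to its arguments, so $Q(f)\le\lambda\Var f$. The modularity of a bipartition $(S,V\setminus S)$ is $2Q(S)$, and its normalized modularity is
\begin{equation}\label{eq:q}
q(S)=\frac{Q(S)}{\mu(S)(1-\mu(S))}=1-\frac{W(S,V\setminus S)}{\mu(S)(1-\mu(S))}.
\end{equation}
Let $q^*$ be the maximum over $\emptyset\ne S\ne V$. Then $q^*\le\lambda$. Note also that $q(S)\ge c$ implies $W(S,S)\ge c\mu(S)$. The influence of a single vertex is measured by
$$\Delta=\frac{d_{\max}}{2m-d_{\max}}.$$
This is at most $d_{\max}/m$ for simple graphs and equals $1/(n-1)$ for regular graphs. Logarithms are natural. As is customary, our algorithms treat eigenvectors, Gaussian samples and solutions of semidefinite programs as exact.

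For $h>0$, call a vector $f$ an \emph{$h$-witness} if
$$Q(f)>h\,\bigl(\max f-\mu(f)\bigr)\bigl(\mu(f)-\min f\bigr).$$

\begin{lemma}\label{lem:round}
From an $h$-witness, a set with $q(S)>h-\Delta$ can be computed in deterministic polynomial time.
\end{lemma}
\begin{proof}
After an affine change, $\min f=0$ and $\max f=1$. Let $p=\mu(f)$, and put each $i$ in $S$ independently with probability $f_i$. The variance of $\mu(S)$ is
$$v=\sum_i\mu_i^2f_i(1-f_i)\le\frac{d_{\max}}{2m}\,p(1-p),$$
so $v\le\Delta(p(1-p)-v)$. Moreover $\E[\mu(S)(1-\mu(S))]=p(1-p)-v$ and $\E Q(S)\ge Q(f)-v$. Hence $Q(S)-(h-\Delta)\mu(S)(1-\mu(S))$ has positive expectation. The method of conditional expectations finds a set for which it is positive, and this set is neither $\emptyset$ nor $V$. \qed
\end{proof}

For $\rho,t\in[0,1]$, let $\Gamma_\rho(t)$ be the probability that two standard Gaussians with correlation $\rho$ both exceed $\tau$, where $\tau$ is the level that each exceeds with probability $t$. By the Hermite expansion, $\Gamma_\rho(t)$ is a power series in $\rho$ with nonnegative coefficients that sum to $t$. The first two are $t^2$ and $\varphi(\tau)^2$, where $\varphi$ is the Gaussian density. Together with Nelson's hypercontractive inequality \cite{Nelson}, this gives
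\begin{equation}\label{eq:gamma}
\rho\,\varphi(\tau)^2\le\Gamma_\rho(t)\le t^2+\rho t,\qquad \Gamma_\rho(t)\le t^{2/(1+\rho)}.
\end{equation}

\section{Rounding the Dominant Eigenvector}\label{sec:cheeger}
In this section the dominant eigenvector of $\mathbf M_{sym}$ is turned into a partition.

\begin{theorem}\label{thm:cheeger}
Suppose $\lambda>0$. From an eigenvector of $\mathbf M_{sym}$ for $\lambda$, one can compute in deterministic polynomial time a set $S$ with
$$q(S)\ge\max\Bigl\{\frac{\lambda^2}{40000}-\Delta,\ 1-\sqrt{2(1-\lambda)}\Bigr\}.$$
\end{theorem}

The first bound is the main one. The second sharpens the bound of \cite{FT} for large $\lambda$. Truncating a vector and rounding it linearly is a known device \cite{CW}, but it fails when the eigenvector has heavy tails. To control the tails we add a small multiple of a truncated eigenvector to the indicator of a level set. Two lemmas describe what this achieves.

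\begin{lemma}\label{lem:two}
Let $h>0$ and $\mu(S)=s>0$. Let $y$ satisfy $-a\le y-\mu(y)\le b$ and $Q(y)\ge-N$, where $a,b>0$ and $N\ge0$. Put $\theta=\sqrt{(s^2+hs)/(N+hab)}$. Then either $\one_S+\theta y$ is an $h$-witness, or
\begin{equation}\label{eq:two}
Q(S,y)\le\sqrt{(s^2+hs)(N+hab)}+\tfrac h2(a+bs).
\end{equation}
In particular, any two sets $S,S'$ of measures $s,s'$ either yield an explicit $h$-witness or satisfy
\begin{equation}\label{eq:pair}
W(S,S')\le2ss'+h(s+s').
\end{equation}
\end{lemma}
\begin{proof}
Since $\mathbf A$ is nonnegative, $Q(S)\ge-s^2$. If $\one_S+\theta y$ is not a witness, then
$$-s^2+2\theta Q(S,y)-\theta^2N\le Q(\one_S+\theta y)\le h(1+\theta b)(s+\theta a),$$
which rearranges to \eqref{eq:two}. Inequality \eqref{eq:pair} is trivial if $ss'=0$. Otherwise take $y=\one_{S'}$, $a=s'$, $b=1$ and $N=s'^2$, and use
$\sqrt{s(s'+h)\cdot s'(s+h)}\le ss'+\tfrac h2(s+s')$. \qed
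\end{proof}

\begin{lemma}\label{lem:tail}
Let $f,g\ge0$ and $\|f\|,\|g\|\le1$. If \eqref{eq:pair} holds for $S=\{f>t\}$ and $S'=\{g>u\}$ whenever $t,u>0$, then
$$W(f,g)\le2\mu(f)\mu(g)+2\sqrt h.$$
\end{lemma}
\begin{proof}
Let $s(t)$ and $s'(u)$ be the measures of these sets. Then $\int_0^\infty ts(t)\,dt\le\frac12$, and likewise for $s'$. The quantity $W(f,g)$ is the integral of $W(\{f>t\},\{g>u\})$ over $t,u>0$. Where $u\le\sqrt h\,t$, bound the integrand by $s(t)$. Where $t\le\sqrt h\,u$, bound it by $s'(u)$. Each of these regions contributes at most $\sqrt h/2$. Elsewhere use \eqref{eq:pair}. There $u<t/\sqrt h$ and $t<u/\sqrt h$, so the terms $hs(t)$ and $hs'(u)$ also contribute at most $\sqrt h/2$ each. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:cheeger}]
Multiply the eigenvector by $\mathbf D^{-\frac12}$ and rescale it. This gives a vector $x$ with $\mu(x)=0$, $\|x\|=1$ and $Q(x,f)=\lambda\mu(xf)$ for all $f$. The quadratic form
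$$R(f)=\lambda\Var f-Q(f)$$
is positive semidefinite and vanishes at $x$. Thus $\sqrt R$ is a seminorm, and $R(x-f)=R(f)$. Also
\begin{equation}\label{eq:R}
R(f)\le\lambda\|f\|^2+\mu(f)^2\qquad\text{if }f\ge0.
\end{equation}
Set $T=14/\sqrt\lambda\ge14$ and $h=T^{-4}>\lambda^2/40000$. The argument below tests $O(n^2)$ explicit vectors. If one of them is an $h$-witness, Lemma~\ref{lem:round} gives the first bound. We assume that none is, and derive a contradiction. To begin with, \eqref{eq:pair} then holds for all pairs of level sets of $x$, and of $-x$.

For $0\le a\le T$ define
$$r=(x-T)_+,\qquad \ell_a=(-x-a)_+,\qquad y_a=x-r+\ell_a,$$
so that $y_a$ is $x$ truncated to $[-a,T]$. Since $(z-T)_+\le z^2/(4T)$, both $\mu(r)$ and $\mu(\ell_T)$ are at most $1/(4T)$. Also $\mu(\ell_a)\le\mu(x_-)=\mu(x_+)\le\frac12$.

\smallskip\noindent\emph{Step 1: the tails are light.} We claim that
\begin{equation}\label{eq:claim}
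\lambda\mu(xr)=Q(r,x)\le\frac{\sqrt\lambda}{T}+\frac{10}{T^2}.
\end{equation}
Let $S_t=\{x>t\}$ and $s(t)=\mu(S_t)$. Split $r=r'+r''$, where $r'=\int_T^{T^2}\one_{S_t}\,dt$ and $r''=(x-T^2)_+$. Then
$$Q(r,x)=Q(r'',x)+Q(r',r)+Q(r',x-r).$$
By Lemma~\ref{lem:tail} and $\mu(r'')\le1/(4T^2)$,
\begin{equation}\label{eq:far}
Q(r'',x)+Q(r',r)\le W(r'',x_+)+W(r,r)\le\frac9{4T^2}+\frac{17}{8T^2}=\frac{35}{8T^2}.
\end{equation}

For the third term, fix $t\in[T,T^2]$ with $s=s(t)>0$, and note that $s\le T^{-2}$. Let $s_-(u)=\mu\{x<-u\}$. Let $a$ be the least number in $[0,T]$ with $s\,s_-(a)\le h$, or $a=T$ if there is none. With this choice,
\begin{equation}\label{eq:choice}
ha+s\mu(\ell_a)=\int_0^T\min\{h,s\,s_-(u)\}\,du+s\mu(\ell_T).
\end{equation}
We have $-(a+1)\le y_a-\mu(y_a)\le2T$ and $Q(y_a)\ge-N$, where $N=R(y_a)=R(r-\ell_a)$. By \eqref{eq:R} and the triangle inequality,
$$\sqrt N\le2\sqrt\lambda+\frac1{4T}+\mu(\ell_a).$$
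Also $h(a+1)\cdot2T\le4/T^2$ and $-Q(S_t,\ell_a)\le s\mu(\ell_a)$. Lemma~\ref{lem:two}, applied to $S_t$ and $y_a$, now gives
\begin{align*}
Q(S_t,x-r)&\le(s+h)\Bigl(2\sqrt\lambda+\frac3T+\mu(\ell_a)\Bigr)+\frac h2(a+1+2Ts)+s\mu(\ell_a)\\
&\le(s+h)\Bigl(2\sqrt\lambda+\frac3T\Bigr)+2h+2\bigl(ha+s\mu(\ell_a)\bigr).
\end{align*}
Integrate over $t\in[T,T^2]$. The integrals of $s(t)$ and of $h$ are at most $1/(4T)$ and $1/T^2$, and their sum is at most $1/(2T)$. By \eqref{eq:choice},
\begin{equation}\label{eq:near}
Q(r',x-r)\le\frac{\sqrt\lambda}T+\frac{29}{8T^2}+2I,\qquad
I=\int_0^\infty\!\!\int_0^\infty\min\{h,s(t)s_-(u)\}\,du\,dt.
\end{equation}
Let $x_+^*$ and $x_-^*$ be the decreasing rearrangements of $x_+$ and $x_-$ with respect to $\mu$, extended by zero to $(0,\infty)$. Put $F(v)=\int_0^vx_-^*$. The inner integral in $I$ equals $s(t)F(h/s(t))$, which is at most $\int_0^{s(t)}F(h/p)\,dp$. By the inequalities of Cauchy--Schwarz and Hardy,
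\begin{align*}
I\le\int_0^\infty x_+^*(p)F(h/p)\,dp
&\le\|x_+\|\Bigl(h\int_0^\infty\frac{F(v)^2}{v^2}\,dv\Bigr)^{\frac12}\\
&\le2\sqrt h\,\|x_+\|\,\|x_-\|\le\frac1{T^2}.
\end{align*}
Adding \eqref{eq:far} and \eqref{eq:near} proves \eqref{eq:claim}.

\smallskip\noindent\emph{Step 2: the central part is a witness.} Let $z=r-\ell_T=x-y_T$ and $\omega=\mu(xz)$. Then $\omega\ge\|r\|^2+\|\ell_T\|^2$. Applying Step 1 to $x$ and to $-x$ gives $\lambda\omega\le2\sqrt\lambda/T+20/T^2$. We have $\Var y_T\ge1-2\omega$, and by \eqref{eq:R},
$$R(y_T)=R(z)\le2R(r)+2R(\ell_T)\le2\lambda\omega+\frac1{4T^2}.$$
Since $T\sqrt\lambda=14$, it follows that
$$Q(y_T)=\lambda\Var y_T-R(y_T)\ge\lambda-4\lambda\omega-\frac1{4T^2}\ge\frac{196-112-80-\frac14}{T^2}>hT^2.$$
As $|y_T|\le T$, the vector $y_T$ is an $h$-witness. This contradiction proves the first bound.

\smallskip\noindent\emph{Step 3: the second bound.} The function $g(t)=\mu(|x-t|)$ is convex, and $g'=1-2s(t)$ almost everywhere. By convexity and Cauchy--Schwarz,
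\begin{align*}
\int_{\mathbb R} g(t)W(S_t,V\setminus S_t)\,dt&\le\frac12\sum_{i,j}w_{ij}|x_i-x_j|\frac{g(x_i)+g(x_j)}2\\
&\le\tfrac12\sqrt{2(1-\lambda)}\,\|g(x)\|.
\end{align*}
For $B>\max|x|$ we have $\int_{-B}^Bg=B^2+1$, and integration by parts gives $\int_{-B}^Bg\,g'^2=B^2-\|g(x)\|^2$. Since $4s(1-s)=1-g'^2$,
$$\int_{\mathbb R} g(t)s(t)(1-s(t))\,dt=\frac{1+\|g(x)\|^2}4\ge\frac{\|g(x)\|}2.$$
By \eqref{eq:q}, some level set has $1-q(S_t)\le\sqrt{2(1-\lambda)}$. \qed
\end{proof}

Newman \cite{Newman} declares a graph indivisible when its modularity matrix has no positive eigenvalue. Theorem~\ref{thm:cheeger} supplies a quantitative converse.

\begin{corollary}\label{cor:div}
If no bipartition of $G$ has positive modularity, then $\lambda\le200\sqrt\Delta$.
\end{corollary}

\section{Hardness of Normalized Modularity Clustering}\label{sec:hard}
We now show that the quadratic loss is not a defect of eigenvectors. SSEH is due to Raghavendra and Steurer \cite{RS}. We use it in the following form, which follows from the usual NP-hardness form if $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\eta>0$ there is $\delta>0$ such that no randomized polynomial-time algorithm distinguishes two cases for a regular graph $G_0$ on a vertex set $V_0$, where $\delta|V_0|$ is an integer:
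\begin{description}
\item[Yes:] some set $S_0$ with $\mu(S_0)=\delta$ has $W(S_0,S_0)\ge(1-\eta)\delta$;
\item[No:] every set $S_0$ with $\mu(S_0)=\delta$ has $W(S_0,S_0)\le\eta\delta$.
\end{description}

\begin{theorem}\label{thm:hard}
Assume SSEH. Let $c>0$ be smaller than an absolute constant, and let $\varepsilon>0$. Consider connected simple graphs with $\Delta\le\varepsilon$ that contain a set $S^*$ with $\mu(S^*)\le\varepsilon$ and $q(S^*)\ge c$. No randomized polynomial-time algorithm finds in every such graph, with probability at least $\frac12$, a set $S$ with
$$q(S)\ge8000\,c^2\log(1/c).$$
\end{theorem}

Two published results are needed. In the first, $z\in\{0,1\}^N$ has independent coordinates of mean $\beta$. A \emph{$\rho$-correlated copy} $z'$ keeps each coordinate independently with probability $\rho$ and resamples it otherwise. The influence of coordinate $k$ on a function is the expected variance of the function in $z_k$, given the other coordinates.

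\begin{theorem}[Mossel, O'Donnell and Oleszkiewicz \cite{MOO}]\label{thm:moo}
For $\rho,\beta,\xi\in(0,1)$ there is $\kappa\in(0,1)$, independent of $N$, such that every $f:\{0,1\}^N\to[0,1]$ with all influences at most $\kappa$ satisfies $\E f(z)f(z')\le\Gamma_\rho(\E f)+\xi/2$.
\end{theorem}

\begin{theorem}[Karger \cite{Karger}]\label{thm:karger}
Let the edges of an $n$-vertex random graph be independent, and let the least expected size of a cut be $\omega(\log n)$. With probability $1-o(1)$, every cut is within a factor $1\pm o(1)$ of its expected size.
\end{theorem}

We may assume $\delta|V_0|\ge2$. In the No case, for every $M\ge1$,
\begin{equation}\label{eq:sse}
\mu(Z)\le M\delta\quad\Longrightarrow\quad W(Z,Z)\le2M^2\eta\delta.
\end{equation}
Indeed, a set of measure below $\delta$ can be enlarged. For a larger set $Z$, a random subset of measure $\delta$ contains a given pair from $Z$ with probability at least $1/(2M^2)$. Taking $Z=V_0$ shows that we may also assume $\delta\le2\eta$.

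The next lemma adapts the reduction of Raghavendra, Steurer and Tulsiani \cite{RST}. Their Yes case provides a whole partition, at the cost of a mismatch between the noise rates in the two cases. We need only one small set, but we need the same small $\rho$ in both cases.

\begin{lemma}\label{lem:gauss}
Fix rationals $\rho,\xi\in(0,1)$ and $0<\beta\le\frac1{100}$. For all sufficiently small $\eta$ and all $\delta\le2\eta$, one can map $G_0$ in polynomial time to a weighted graph $H$, with all vertex measures at least $|V_0|^{-O(1)}$, such that the following hold.
\begin{enumerate}
\item In the Yes case, some set $S^*$ satisfies $\beta/2\le\mu_H(S^*)\le2\beta$ and
$$W_H(S^*,S^*)\ge0.9\rho\,\mu_H(S^*).$$
\item In the No case, for each $f:V(H)\to[0,1]$ with $\mu_H(f)=p$ there is a random variable $Y\in[0,1]$ with
$$\E Y=p,\qquad\E Y^2\le p^2+\beta p,\qquad W_H(f,f)\le\E\,\Gamma_\rho(Y)+\xi.$$
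\end{enumerate}
\end{lemma}
\begin{proof}
Assume $\eta\le\beta/2$, and put $N=\lceil1/\delta\rceil$ and $N_0=\lceil\beta N\rceil\le2\beta N$. Let $\mathbf P$ be the random walk matrix of $G_0$. Let $\nu$ be the distribution on $V_0\cup\{\bot\}$ that gives $\bot$ with probability $1-\beta$ and a uniform vertex otherwise.

The vertices of $H$ are the multisets of $N+N_0$ elements of $V_0\cup\{\bot\}$. Given $a\in V_0^N$ and $z\in\{0,1\}^N$, we generate a random multiset as follows. For $k\le N$, let $y_k$ be a random neighbor of $a_k$ if $z_k=1$, and let $y_k=\bot$ otherwise. Then add $N_0$ independent samples from $\nu$. To draw an edge of $H$, choose $a$ uniformly, choose $z$ and a $\rho$-correlated copy $z'$, and generate the two endpoints independently from $(a,z)$ and $(a,z')$. Each endpoint is distributed as $N+N_0$ independent samples from $\nu$. Since $N$ is a constant, the claims about time and vertex measures follow.

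\smallskip\noindent\emph{Yes case.} Let $S^*$ consist of the multisets that meet $S_0$, and put $\alpha=N\beta\delta\in[\beta,\beta(1+\delta)]$. Then
$$\beta/2\le1-e^{-\alpha}\le\mu_H(S^*)\le(1+2\beta)\alpha\le2\beta.$$
Independently for each $k\le N$, coordinate $k$ lands in $S_0$ at both endpoints with probability at least $\rho\beta\|\mathbf P\one_{S_0}\|^2\ge\rho\beta\delta(1-\eta)^2$. Hence
$$W_H(S^*,S^*)\ge1-e^{-\rho\alpha(1-\eta)^2}\ge\rho\alpha(1-\beta)^2\ge0.9\rho\,\mu_H(S^*).$$

\smallskip\noindent\emph{No case.} Let $g(y_1,\dots,y_N)$ be the average of $f$ over the $N_0$ added samples. Put $f_a(z)=\E[g(y)\mid a,z]$ and $Y=\E_zf_a(z)$. Then $\E Y=p$ and
$$W_H(f,f)=\E_a\E_{z,z'}f_a(z)f_a(z').$$
On one coordinate, conditioning on $a_k$ maps $\phi\in L^2(\nu)$ to $(1-\beta)\phi(\bot)+\beta\mathbf P\phi$. The image has variance at most $\beta^2\Var(\phi|_{V_0})\le\beta\Var_\nu\phi$. This map preserves constants and means, so its tensor power also multiplies variances by at most $\beta$. Therefore $\Var Y\le\beta\Var g\le\beta p$.

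Let $\kappa$ be given by Theorem~\ref{thm:moo}. It remains to show that $f_a$ has an influence above $\kappa$ with probability at most $\xi/2$. Fix $a_2,\dots,a_N$, write $\bar y=(y_2,\dots,y_N)$, and define for $v\in V_0$
$$\psi(v)=\beta(1-\beta)\,\E_{z_2,\dots,z_N}\Bigl(\E\bigl[g(v,\bar y)-g(\bot,\bar y)\bigm|z_2,\dots,z_N\bigr]\Bigr)^2\in[0,1].$$
By Jensen's inequality, the influence of coordinate $1$ on $f_a$ is at most $(\mathbf P\psi)(a_1)$, and
$$\mu(\psi)\le\beta(1-\beta)\,\E_{\bar y}\E_v\bigl(g(v,\bar y)-g(\bot,\bar y)\bigr)^2\le\E_{\bar y}\Var_{y_1\sim\nu}g(y_1,\bar y)\le\frac1{4N_0}.$$
For the last inequality, fix $\bar y$. Then $f$ is a symmetric $[0,1]$-valued function of $N_0+1$ independent samples from $\nu$. Its centered conditional expectations given single samples are orthogonal and have equal variances, and these sum to at most $\frac14$.

Let $B=\{\mathbf P\psi>\kappa\}$ and $Z=\{\psi>\kappa/2\}$. By Markov's inequality, $\mu(B\cup Z)\le1/(\kappa N_0)\le M\delta$, where $M=1/(\kappa\beta)$. On $B$ we have $\mathbf P\one_Z>\kappa/2$, so \eqref{eq:sse} gives
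$$\mu(B)\le\frac2\kappa W(B,Z)\le\frac{4M^2\eta\delta}\kappa.$$
The same bound holds for each of the $N\le2/\delta$ coordinates. So the probability of a large influence is at most $8M^2\eta/\kappa$, which is at most $\xi/2$ for small $\eta$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Put $L=\log(1/c)$. Choose rationals $\rho\in[\frac1{11L},\frac1{10L}]$ and $u$ with $5c\le u\rho\le6c$, and let
$$s_0=4u^2\rho\le2000\,c^2L.$$
Since $c$ is small, $u\le\frac14$ and $s_0\le c\le\rho$. Choose a rational $0<\beta\le\min\{c,\rho/40,\varepsilon\}$, and put $\sigma=s_0u\beta/100$ and $\xi=s_0\sigma/4$. Let $H$ be given by Lemma~\ref{lem:gauss}. We show that an algorithm achieving $q(S)\ge4s_0$ would separate the Yes and No cases.

\smallskip\noindent\emph{Step 1: diluting $H$.} Add a vertex $o$, and for $i,j\in V(H)$ set
$$w_{ij}=\tfrac{u^2}2w^H_{ij},\qquad w_{io}=w_{oi}=\bigl(u-\tfrac{u^2}2\bigr)\mu^H_i,\qquad w_{oo}=1-2u+\tfrac{u^2}2.$$
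Then $\mu_i=u\mu_i^H$ and $\mu_o=1-u$. For a vector $f$ with $p=\mu_H(f)$ and $p_0=f(o)$, expansion gives
\begin{equation}\label{eq:dilute}
Q(f)=\frac{u^2}2\Bigl(W_H(f,f)-p^2-(p-p_0)^2\Bigr).
\end{equation}
In the Yes case it follows that
\begin{equation}\label{eq:yes}
u\beta/2\le\mu(S^*)\le\min\{\varepsilon,1\}/2,\qquad q(S^*)\ge\tfrac u2(0.9\rho-4\beta)\ge2c.
\end{equation}
In the No case we claim that every $[0,1]$-valued $f$ satisfies
\begin{equation}\label{eq:no}
Q(f)\le s_0\,\mu(f)(1-\mu(f))+\xi.
\end{equation}
Replacing $f$ by $1-f$ if necessary, assume $\mu(f)\le\frac12$.

Suppose first that $p\le2p_0$, so that $p\le2\mu(f)$. By \eqref{eq:gamma} and Lemma~\ref{lem:gauss}, $W_H(f,f)\le p^2+2\rho p+\xi$. Thus $Q(f)\le2u^2\rho\,\mu(f)+\xi$, which gives \eqref{eq:no}.

Suppose next that $p>2p_0$, so that $(p-p_0)^2\ge p^2/4$. We have $c^{-2\rho}\le e^{1/5}<\frac54$. Considering $t\ge c$ and $t<c$ separately, we obtain from \eqref{eq:gamma}
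$$\Gamma_\rho(t)\le t^{2-2\rho}\le\tfrac54(t^2+ct).$$
Hence $W_H(f,f)\le\frac54(p^2+2cp)+\xi$. The terms in $p^2$ are absorbed in \eqref{eq:dilute}, leaving $Q(f)\le\frac54cu^2p+\xi\le\frac54cu\,\mu(f)+\xi$. Since $5c\le u\rho$, this also gives \eqref{eq:no}.

Now replace every vertex by $K$ twins, dividing the weights by $K^2$, where $K$ is a sufficiently large polynomial in $|V_0|$. The values $Q(f)$ and $\mu(f)$ depend only on the averages of $f$ over the twin classes, so \eqref{eq:yes} and \eqref{eq:no} remain true. Call the resulting $n$-vertex graph $G$.

\smallskip\noindent\emph{Step 2: erasing a small set.} Because of the term $\xi$, inequality \eqref{eq:no} does not control very small sets. We will erase such sets as they are found. For $Z$ with $\mu(Z)<\sigma$, delete the edges that meet $Z$. Let $b_i\le\mu_i$ be the weight lost by vertex $i$, and let $b=\sum_ib_i\le2\sigma$. Define a graph $G_Z$ by
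$$w^Z_{ij}=\frac{w_{ij}\one[i,j\notin Z]+b_i\mu_j+\mu_ib_j}{1+b}.$$
It has the same measure $\mu$ as $G$, and for all $S$,
\begin{equation}\label{eq:erase}
W(S,S)-4\sigma\le W_Z(S,S)\le W(S\setminus Z,S\setminus Z)+4\sigma\mu(S).
\end{equation}
In the Yes case, \eqref{eq:yes} gives $q_Z(S^*)\ge2c-16\sigma/(u\beta)\ge\frac32c$.

\smallskip\noindent\emph{Step 3: passing to a simple graph.} The weights $w'_{ij}=0.9w^Z_{ij}+0.1\mu_i\mu_j$ have normalized modularity $0.9q_Z$ and are at most $3/K^2$. Join each pair $i\ne j$ independently with probability $K^2w'_{ij}/3$. Every cut has expected size at least $K^2\min_i\mu_i/60\ge K|V_0|^{-O(1)}$, so Theorem~\ref{thm:karger} applies. The degrees are among the cuts, and the omitted loops have weight $o(\mu_i)$. So with probability $1-o(1)$ the sample is connected, has $\Delta=o(1)$, and gives every set $S$ measure $(1\pm o(1))\mu(S)$ and normalized modularity $0.9q_Z(S)\pm o(1)$.

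In the Yes case the sample then meets the hypotheses of the theorem. We run the assumed algorithm on $n$ independent samples, stopping it at its time bound. With probability $1-2^{-\Omega(n)}$ we obtain a set with $q_Z(S)\ge3s_0$.

\smallskip\noindent\emph{Step 4: the test.} Start with $Z=\emptyset$ and repeat the following. Run Step 3 on $G_Z$, and answer No if it yields no set with $q_Z(S)\ge3s_0$. Otherwise take such a set, and complement it if necessary so that $\mu(S)\le\frac12$. If $\mu(S)\ge\sigma$, answer Yes. If not, add $S$ to $Z$, and answer Yes if now $\mu(Z)\ge\sigma$.

By \eqref{eq:erase}, each set added satisfies $W(S\setminus Z,S\setminus Z)\ge(3s_0-4\sigma)\mu(S)>0$. So $Z$ grows, and there are at most $n$ rounds. In the Yes case the answer is therefore Yes with high probability.

Suppose the answer is Yes in the No case. If the test stops at a set with $\mu(S)\ge\sigma$, then \eqref{eq:erase} gives $q(S)\ge3s_0-8\sigma$ in $G$. Otherwise $\sigma\le\mu(Z)\le2\sigma$. Summing over the rounds gives $W(Z,Z)\ge(3s_0-4\sigma)\mu(Z)$, and so $q(Z)\ge3s_0-6\sigma$. In both cases $G$ has a set of measure in $[\sigma,\frac12]$ with $q\ge2s_0$. Then \eqref{eq:no} forces $\xi\ge s_0\sigma/2$, a contradiction. \qed
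\end{proof}

\section{Clustering with a Small Community}\label{sec:small}
Theorem~\ref{thm:hard} applies in particular with $\varepsilon=c^2$. For these graphs its bound is attained up to a constant factor, including the logarithm.

\begin{theorem}\label{thm:small}
Let $c>0$ be smaller than an absolute constant, and suppose $G$ contains a set $S^*$ with $\mu(S^*)\le c^2$ and $q(S^*)\ge c$. Given $G$ and $c$, a randomized algorithm finds with high probability, in time polynomial in $n$ and $1/c$, a set $S$ with
$$q(S)\ge2^{-12}c^2\log(1/c)-\Delta.$$
\end{theorem}

The relaxation is of the kind used for small-set expansion \cite{RSTet}. We round it both with random hyperplanes \cite{GW} and with Gaussian tails \cite{CMM}, and Lemma~\ref{lem:two} shows that one of the two succeeds.

\begin{proof}
Put $L=\log(1/c)$ and $h=2^{-12}c^2L$. Find a positive semidefinite matrix $\mathbf X$, with diagonal $v$, such that
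$$0\le\mathbf X_{ij}\le\min\{v_i,v_j\},\quad\mu(v)=1,\quad\sum_j\mu_j\mathbf X_{ij}\le c^2v_i,\quad\sum_{i,j}w_{ij}\mathbf X_{ij}\ge c.$$
One solution is $\one_{S^*}\one_{S^*}^T/\mu(S^*)$. Let $\rho_{ij}=\mathbf X_{ij}/\sqrt{v_iv_j}$, with $\rho_{ij}=0$ if $v_iv_j=0$. Since $2\rho_{ij}\le\mathbf X_{ij}/v_i+\mathbf X_{ij}/v_j$ when $v_iv_j>0$, all sets $S,S'$ satisfy
\begin{equation}\label{eq:spread}
\sum_{i\in S,\,j\in S'}\mu_i\mu_j\rho_{ij}\le\frac{c^2}2\bigl(\mu(S)+\mu(S')\bigr).
\end{equation}
For $k\in\mathbb Z$ let $V_k=\{i:2^{k-1}<\sqrt{v_i}\le2^k\}$ and $s_k=\mu(V_k)$. At most $n$ of these sets are nonempty, and $\sum_k4^ks_k\le4$. Let $\tau$ be the level that a standard Gaussian exceeds with probability $t=c^{1/4}$.

Sample a centered Gaussian vector $g$ with covariance $(\rho_{ij})$, and let $U_k=V_k\cap\{g>\tau\}$. Test whether $Q(\operatorname{sign}g)>h$, and whether some pair $U_k,U_l$ violates \eqref{eq:pair}. Either event yields an $h$-witness. We claim that one of them occurs with probability greater than $c^2$. The theorem then follows by repetition and Lemma~\ref{lem:round}. Suppose the claim is false.

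The expected product of $\operatorname{sign}g_i$ and $\operatorname{sign}g_j$ is $\frac2\pi\arcsin\rho_{ij}\in[\frac2\pi\rho_{ij},\rho_{ij}]$. Since $Q(\operatorname{sign}g)\le1$, inequality \eqref{eq:spread} gives
$$\frac2\pi\sum_{i,j}w_{ij}\rho_{ij}-c^2\le\E\,Q(\operatorname{sign}g)\le h+c^2.$$
Thus $\sum w_{ij}\rho_{ij}\le2h$ for small $c$. With $B=c/(4h)$, the pairs with $\sqrt{v_iv_j}\le B$ therefore contribute at most $c/2$ to $\sum w_{ij}\mathbf X_{ij}$. The pairs with $\min\{v_i,v_j\}\le\frac c{16}\max\{v_i,v_j\}$ have $\mathbf X_{ij}\le\frac c{16}(v_i+v_j)$, and contribute at most $c/8$. Every other pair lies in some $V_k\times V_l$ with
\begin{equation}\label{eq:range}
2^{k+l}>B,\qquad2^{|k-l|}<8/\sqrt c.
\end{equation}

The pair $U_k,U_l$ violates \eqref{eq:pair} with probability at most $c^2$, and never by more than $s_k+s_l$. For small $c$ we have $\varphi(\tau)^2\ge\tau^2t^2\ge t^2L/4$. Taking expectations in \eqref{eq:pair} and using \eqref{eq:gamma} and \eqref{eq:spread}, we get
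$$\frac{t^2L}4\sum_{V_k\times V_l}w_{ij}\rho_{ij}\le2t^2s_ks_l+(tc^2+th+c^2)(s_k+s_l).$$
Since $th\le c^2$ and $\mathbf X_{ij}\le2^{k+l}\rho_{ij}$ on $V_k\times V_l$, it follows that
$$\sum_{V_k\times V_l}w_{ij}\mathbf X_{ij}\le\frac8L2^{k+l}s_ks_l+\frac{12c^{3/2}}L2^{k+l}(s_k+s_l).$$
Over the range \eqref{eq:range}, the sum of $2^{k+l}s_ks_l$ is at most $16/B$, and the sum of $2^{k+l}(s_k+s_l)$ is at most $128/\sqrt c$. As $128/(LB)=c/8$, we conclude that
$$\sum_{i,j}w_{ij}\mathbf X_{ij}\le\frac c2+\frac c8+\frac c8+\frac{1536\,c}L<c$$
for small $c$. This contradicts the choice of $\mathbf X$. \qed
\end{proof}

\section{Examples}\label{sec:ex}
Two families of regular weighted graphs show that both terms in the first bound of Theorem~\ref{thm:cheeger} have the right order.

\subsection{The Square, and the Failure of Thresholds}
Take disjoint sets $S_1,S_2$ of $tn$ vertices each, where $0<t\le\frac15$. Put $e_k=\one_{S_k}-t$ and
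$$\mathbf A_{ij}=1-\frac{e_1(i)e_2(j)+e_2(i)e_1(j)}2-\frac{e_1(i)e_1(j)+e_2(i)e_2(j)}4.$$
The vectors $(e_1(i),e_2(i))$ have length at most one, so $\mathbf A_{ij}\ge\frac14$. All degrees equal $n$. With $\alpha_k=\mu(fe_k)$,
$$Q(f)=-\alpha_1\alpha_2-\frac{\alpha_1^2+\alpha_2^2}4=\frac{(\alpha_1-\alpha_2)^2}8-\frac{3(\alpha_1+\alpha_2)^2}8.$$
Hence $\lambda=t/4$, with eigenvector $\one_{S_1}-\one_{S_2}$. A set of measure $s$ has $\alpha_k\in[-ts,t(1-s)]$, so
$$q^*\le t^2=16\lambda^2.$$
Thus the exponent two cannot be improved. Moreover
$$Q(S_1)=Q(S_2)=t^3(1-t)-\frac{t^2(1-t)^2+t^4}4<0.$$
So every threshold cut of the eigenvector has negative modularity. This includes the sign cut, whether the zero entries are counted as positive or as negative. For fixed $t$ and large $n$, Theorem~\ref{thm:cheeger} nevertheless finds a set with $q=\Omega(t^2)$.

\subsection{Indivisible Graphs}
Let $n\ge25$ be a square and let $t=1/\sqrt n$. Average the weights $w_{ij}$ of the preceding graph with those of the simple complete graph, whose form is $Q(f)=-\Var f/(n-1)$. The result has $\Delta=1/(n-1)$ and
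$$q^*\le\frac1{2n}-\frac1{2(n-1)}<0,\qquad\lambda=\frac1{8\sqrt n}-\frac1{2(n-1)}.$$
So a term of order $\Delta$ is needed in Theorem~\ref{thm:cheeger}, and Corollary~\ref{cor:div} is sharp up to its constant.

\section{Conclusion}\label{sec:con}
The eigenvector shared by normalized adjacency clustering and normalized modularity clustering yields a bipartition of normalized modularity $\Omega(\lambda^2)-\Delta$ in every graph, although its signs may fail to reveal it. When $\Delta$ is negligible, the best value that an efficient algorithm can guarantee from an optimum $c$ is, under SSEH, between $\Omega(c^2)$ and $O(c^2\log(1/c))$. For communities of measure at most $c^2$ it is $\Theta(c^2\log(1/c))$. We have not determined whether the logarithm can be gained for communities of every size, and we have not tried to optimize the constants.

\end{document}
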